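# ϵ-Approximate s-Medians by Peeling and Greedy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lin and Vitter on the $s$-median problem. For any nonnegative cost matrix on $n$ vertices and any $\epsilon>0$, a deterministic polynomial-time algorithm finds fewer than $(1+1/\epsilon)s(\ln n+1)$ medians whose cost is at most $1+\epsilon$ times that of the best $s$ medians. Earlier proofs either round a linear program or minimize an auxiliary objective scaled by an estimate of the optimal cost. Ours needs no linear program, auxiliary objective, or estimate. It consists of two applications of the pigeonhole principle and the inequality $\ln x\le x-1$.

## 1 Introduction

We study the following problem, in which $V=\{1,\ldots,n\}$, the integer $s$ lies between $1$ and $n$, and $(c_{ij})$ is a nonnegative matrix:

$$
\text{minimize}\quad D(U)=\sum_{i\in V}\min_{j\in U}c_{ij}\qquad\text{subject to}\quad U\subseteq V,\quad |U|=s. \tag{1}
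$$

This is the *$s$-median problem*. Neither symmetry nor the triangle inequality is assumed.

Lin and Vitter [LiV] show that the optimal cost can be approached within a factor of $1+\epsilon$ with fewer than $(1+1/\epsilon)s(\ln n+1)$ medians. This is the principal application of their filtering method and the subject of the present paper. Their proof solves the linear program relaxation, filters the solution by Markov's inequality, rescales it into a fractional set cover, and invokes the theorem that compares greedy and fractional covers.

The simplest earlier argument known to us is due to Young [Youa, Section 6]. Given an upper bound $d$ on the optimal fractional cost, he truncates the cost of each vertex at $(1+\epsilon)d$ and minimizes the truncated objective greedily. He then shows that after at most $s\ln(n+n/\epsilon)+1$ steps no vertex remains truncated and the cost is at most $(1+\epsilon)d$. To deduce the theorem of Lin and Vitter, one must still find a suitable $d$, by linear programming or by an outer search. Later work attains the optimal cost itself, with $O(s\log n)$ medians [CKN] and then with $s(1+2\ln(n/s))$ medians [Youb]. The latter paper avoids solving the linear program by readjusting the truncation level through a search in each iteration.

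Our algorithm works only with the given costs, and its analysis refers only to the $s$ clusters of an optimal solution. It has two phases:

**Phase 1** [Peel.] Serve a $1/s$ fraction of the unserved vertices from a single median, as cheaply as possible. Repeat until all vertices are served.

**Phase 2** [Improve.] Repeatedly add the median that lowers the cost the most.

Phase 1 is crude: we guarantee only an approximation factor of $s(\ln n+1)$. Removing the factor $s$ takes $s\ln s$ steps of Phase 2. However, Phase 1 stays below $s(\ln n+1)$ medians by at least this same amount $s\ln s$. The two terms cancel, and the theorem follows for every $\epsilon>0$.

Both phases have precedents. The analysis of Phase 2 is the classical one of [CFN, NWF], and it also underlies Young's argument. Boutsidis, Liberty, and Sviridenko [BLS] and Hsu and Telgarsky [HsT] use it as we do, to refine an initial approximate solution. Phase 1 resembles Hochbaum's greedy choice of a median together with a set of vertices [Hoc], as well as clustering methods that repeatedly discard well-served points [FeL, MeP]. Its step count is the folklore count for greedy set cover, recalled in [Youb, Section 3]. What is new, to our knowledge, is the observation that this particular start is both small enough and cheap enough to give the theorem for arbitrary nonnegative costs.

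Section 2 states and proves the results. Section 3 comments on their scope.

## 2 The s-Median Problem

For a nonempty set $U\subseteq V$, write $d_i(U)=\min_{j\in U}c_{ij}$, so that $D(U)=\sum_{i\in V}d_i(U)$. Fix an optimal solution $V^*$ of (1), with cost $D^*$. Assigning each vertex to a cheapest median in $V^*$ partitions $V$ into $s$ *clusters* $Q_j$, for $j\in V^*$, some of which may be empty. They satisfy

$$
\sum_{j\in V^*}\sum_{i\in Q_j}c_{ij}=D^*. \tag{2}
$$

The clusters and the value $D^*$ appear only in the analysis.

The main result is the following theorem, which is Theorem 2 of [LiV] with an explicit operation count. It is proved in Sections 2.1–2.3.

**Theorem 1** *Given a nonnegative $n\times n$ cost matrix, an integer $1\le s\le n$, and any $\epsilon>0$, a deterministic algorithm using $O(n^3)$ arithmetic operations and comparisons finds a set $U$ of fewer than $(1+1/\epsilon)s(\ln n+1)$ medians such that*

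$$
D(U)\le(1+\epsilon)D^*. \tag{3}
$$

Lin and Vitter also give a randomized companion to this theorem. We recover it, without randomness, in Section 2.4.

### 2.1 Peeling

Phase 1 maintains the set $R$ of unserved vertices.

1. Set $U=\emptyset$ and $R=V$.
2. While $R\ne\emptyset$, choose $j\in V$ and $A\subseteq R$ with $|A|=\lceil |R|/s\rceil$ so as to minimize $\sum_{i\in A}c_{ij}$. Add $j$ to $U$, if it is not already there, and delete $A$ from $R$.

Let $k$ be the number of iterations.

**Lemma 1** *Phase 1 ends with $D(U)\le kD^*$ and $|U|\le k\le s\ln(n/s)+s$.*

*Proof:* In each iteration, one of the $s$ clusters contains at least $\lceil |R|/s\rceil$ vertices of $R$. By (2), its median serves that many of them at total cost at most $D^*$. Hence the chosen pair $(j,A)$ costs at most $D^*$. The $k$ chosen sets $A$ partition $V$, so $D(U)\le kD^*$.

Each iteration multiplies $|R|$ by at most $1-1/s\le e^{-1/s}$. Thus $|R|<s$ after at most $\lfloor s\ln(n/s)\rfloor+1$ iterations, and at most $s-1$ further iterations empty $R$. □

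### 2.2 Greedy Improvement

Phase 2 starts from the set $U$ just constructed and keeps a counter $\rho$.

1. Set $\rho=k$.
2. While $\rho>\epsilon$ and $U\ne V$, add to $U$ a vertex $j\notin U$ that minimizes $D(U\cup\{j\})$, and multiply $\rho$ by $1-1/s$.

Let $r$ be the number of iterations.

**Lemma 2** *Phase 2 ends with a set $U$ satisfying (3). Either $r=0$ or $r<s\ln(k/\epsilon)+1$.*

*Proof:* Adding a median $j\in V^*$ allows us to reassign its whole cluster to it, so

$$
D(U)-D(U\cup\{j\})\;\ge\;\sum_{i\in Q_j}\bigl(d_i(U)-c_{ij}\bigr).
$$

By (2), the $s$ right-hand sides sum to $D(U)-D^*$, so one of them is at least $(D(U)-D^*)/s$. The greedy choice gains at least as much. Therefore the inequality $D(U)-D^*\le\rho D^*$, which holds initially by Lemma 1, is preserved. On termination $\rho\le\epsilon$ or $U=V$, and either condition gives (3).

If $r\ge1$, then just before the last iteration we have $\epsilon<\rho\le ke^{-(r-1)/s}$, which gives the bound on $r$. □

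### 2.3 Bounding the Number of Medians

We now complete the proof of Theorem 1. The cost bound is in Lemma 2. Put $L=\ln n+1$, so that $k\le sL-s\ln s\le sL$ by Lemma 1. If $r=0$, the size bound follows at once. Otherwise, Lemma 2 and the inequality $\ln x\le x-1$ give

$$
\begin{aligned}
|U|\;\le\;k+r\;&<\;(sL-s\ln s)+s\ln(sL/\epsilon)+1\\
&=\;sL+s\ln(L/\epsilon)+1\\
&\le\;(1+1/\epsilon)sL.
\end{aligned}
\tag{4}
$$

For the running time, sort each column of the cost matrix once. The best set $A$ for a given $j$ is then found by one scan of column $j$. The value $D(U\cup\{j\})$ also takes one scan if the numbers $d_i(U)$ are stored. Each phase thus has at most $n$ iterations of $O(n^2)$ operations, whatever the value of $\epsilon$. □

### 2.4 Recovering the Randomized Bound

Theorem 1 of [LiV] achieves (3) with probability greater than $1-\delta$ using at most $(1+1/\epsilon)s\ln(n/\delta)$ medians, where $0<\delta<1$. For $\delta\le1/e$ this already follows from our Theorem 1. A slightly finer count of the peeling steps covers every $\delta$.

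**Corollary 1** *In the setting of Theorem 1, if $n\ge3$, then a set of at most $(1+1/\epsilon)s\ln n$ medians satisfying (3) can be found deterministically in polynomial time.*

*Proof:* Put $\ell=\ln n>1$. If $s\le5$, solve (1) by enumeration. If $n\le s\ell$, take $U=V$. In the remaining case $s\ge6$ and $n>s\ell\ge6\ln6>e^2$, so $n>2s$, and we run the two phases.

A peeling step that starts with $|R|=m$ removes $a=\lceil m/s\rceil$ vertices. The $a$ numbers $1/\lceil h/s\rceil$ with $m-a<h\le m$ sum to at least $1$. Hence

$$
k\;\le\;\sum_{h=1}^n\frac1{\lceil h/s\rceil}\;\le\;s+\frac s2+s\ln\frac n{2s}\;\le\;s(\ell-\ln s+1)-1,
$$

where the last step uses $6(\ln2-1/2)>1$. In particular $k\le s\ell$, which settles the case $r=0$. Otherwise Lemma 2 gives

$$
k+r\;<\;s(\ell-\ln s+1)+s\ln(s\ell/\epsilon)\;=\;s\ell+s\bigl(1+\ln(\ell/\epsilon)\bigr)\;\le\;(1+1/\epsilon)s\ell.
$$

□

For $n\le2$, the quantity $(1+1/\epsilon)s\ln(n/\delta)$ can be smaller than $1$, so the bound in [LiV] must be read as rounded up. It is then at least $s$, and enumeration meets it.

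## 3 Conclusions

The $s$-median theorem of Lin and Vitter follows from two facts about an optimal solution. Some cluster holds at least a $1/s$ share of the unserved vertices, and some cluster holds at least a $1/s$ share of the excess cost. The resulting algorithm selects each median by adding and comparing entries of the cost matrix, and $\epsilon$ determines only when it stops.

For $\epsilon\le\ln n+1$, the middle line of (4) bounds the number of medians with logarithmic dependence on $1/\epsilon$. This improves on the bound of [LiV], although Young's bound [Youa] is smaller by about $s\ln\ln n$.

Our cost guarantee compares with the best set of $s$ medians, exactly as in the statements of Theorems 1 and 2 of [LiV]. The earlier proofs also compare with the fractional optimum and extend to a budget on weighted medians. We do not claim those extensions, nor do we treat the separate results of [LiV] on tree pruning and generalized assignment.
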